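# Distributed Optimization with Polylogarithmic Link Load When Only the Global Cost Is Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits each link of a network must carry in order to minimize a sum of neighbour-coupled costs under private convex constraints. As in the work of Pu, Zeilinger and Jones, only the sum is assumed to be strongly convex, and the local costs may be nonconvex. Known bounds in this setting are polynomial either in the condition number or in the number of sub-systems. We propose a deterministic algorithm that avoids both dependences on networks of bounded degree and treewidth, such as chains, rings and trees. It converges linearly, and each halving of its error bound costs every link a number of bits that is polylogarithmic in the network size and the condition number. The local Lipschitz constants do not enter the bound. We also show that such problems cannot in general be rewritten with convex local costs, even on a chain of four nodes.

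## I. Introduction

In many networked systems, the cost of a sub-system depends on its own decision and on those of its neighbours, and these decisions are negotiated over slow links. A basic measure of an algorithm is then its *load*: the total number of bits carried by the busiest link.

In [1], Pu, Zeilinger and Jones solve such problems by quantizing the proximal-gradient method and its accelerated variant. They require the global cost to be strongly convex, but the local costs only to be smooth. If $1/\gamma$ is the condition number, their accelerated error bound halves once in order $\gamma^{-1/2}$ iterations, and every iteration uses every link. Later designs for related models, including [2], [3] and [4], economize on the bits per iteration. Their number of iterations remains polynomial in $1/\gamma$.

Other methods depend on the conditioning only logarithmically. In [5], the authors use cutting planes for two processors. On a network, this takes a number of steps polynomial in the number of sub-systems. In [6] and [7], a nearly linear total number of local cuts is shown to suffice when all cuts are collected centrally. Each cut is a tangent plane of one local cost, and its validity rests on the convexity of that cost. The message-passing interior-point method of [8] also assumes convex local problems. The tree algorithm of [9] admits nonconvex costs, with local convergence guarantees.

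We ask whether a polynomial load is the price of assuming, as in [1], that only the sum is convex. One might hope to restore local convexity by shifting terms between the local costs, as studied in [10]. Section IV shows that this can be impossible. Under the assumptions of [1], we know of no earlier bound that avoids polynomial dependence on both $1/\gamma$ and the network size, even for chains.

We show that the answer is negative on networks of small treewidth and degree. The contributions are the following:

- **Optimality certificate.** We derive a bound on the global error from tests that each involve one part of the network. The bound uses convexity of the sum only.
- **Polylogarithmic load.** We obtain linear convergence with polylogarithmically many bits per link and iteration. No sub-system needs to know the constraint set of another. An extension covers nonsmooth convex sums.
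- **Examples.** We give an instance that admits no convex local costs, and an instance on which every algorithm that uses all links in every round has exponentially larger load.

Several ingredients are known. The potential is a weighted version of the Gaussian variational objective [11]. Multiplicative updates of a covariance factor are used in evolution strategies [12]. The variables are ordered by nested dissection [13]. We also use the gluing of consistent marginals [14], modular coding of sums [15], the method of multipliers [16] and iterative reweighting [17]. Fixed weights in a potential are used in [7] to account for unequal communication costs.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, the $v$-th unit vector is $e_v$, and $\mathrm{Proj}_{\mathbb C}$ is the projection onto a closed convex set $\mathbb C$. Constants in $O(\cdot)$ are absolute.

The vector $\xi=(\xi_1,\dots,\xi_N)$ is standard Gaussian, and we put $\xi_0=1$. We use the facts $\mathbb E\xi_1^4=3$ and $\mathbb P(|\xi_1|>K)\le e^{-K^2/2}$. We also use Stein's identity: $\mathbb E[\xi_u\psi(\xi)]=\mathbb E[\partial_u\psi(\xi)]$ for Lipschitz $\psi$ and $u\ge1$.

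### B. Treewidth

A tree decomposition of a graph is a tree of vertex sets, called bags. Every edge lies in a bag, and the bags containing any given vertex form a nonempty subtree. The treewidth is the smallest possible size of the largest bag, minus one. It does not increase on passing to subgraphs.

A graph with $p$ vertices and treewidth at most $k$ has a *separator* of at most $k+1$ vertices, whose removal leaves components of at most $p/2$ vertices [18].

### C. Modular quantizer

Suppose that a connected set of at most $N$ nodes holds real numbers $b_i$. The numbers may be arbitrarily large, but it is known that $|\sum_i b_i|\le U$.

Each node rounds $b_i/\delta$ to an integer with error at most one. A running sum of these integers, reduced modulo
$$P=2\lceil U/\delta\rceil+2N+1,$$
is passed around a spanning tree. The integer sum lies in $(-P/2,P/2)$, so it is recovered exactly. This gives $\sum_i b_i$ with error at most $N\delta$, using $O(\log P)$ bits per link.

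## III. Distributed optimization with limited link load

### A. Distributed optimization problem

The network is a connected undirected graph $G$ with $M\ge2$ nodes and treewidth $\mathrm{tw}$. The set $\mathcal N_i$ consists of node $i$ and its neighbours, and $|\mathcal N_i|\le d$. Node $i$ owns a variable $x_i$ of dimension between $1$ and $\bar m$. The global variable $x$ has dimension $N$.

**Problem III.1.**
$$\min_x\ f(x)=\sum_{i=1}^M f_i(x_{\mathcal N_i})\qquad\text{s.t. } x\in\mathbb C=\mathbb C_1\times\dots\times\mathbb C_M .$$

**Assumption III.2.** The function $f$ is $\sigma$-strongly convex on $\mathbb R^N$ and $\nabla f$ is $L$-Lipschitz. Each $\nabla f_i$ is Lipschitz with some finite constant. Each $\mathbb C_i$ is nonempty, closed and convex.

We write $\gamma=\sigma/L$ and denote the solution by $x^\star$.

**Assumption III.3.** Only node $i$ knows $f_i$ and $\mathbb C_i$. All nodes know $G$, the dimensions, $\sigma$, $L$, and a number $R>0$ with $\|x^\star\|\le R$ and $\|\nabla f(0)\|\le LR$.

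Messages are self-delimiting binary strings sent between neighbours. One node is active at a time, and sending a message activates its receiver. There is no clock, so silence conveys no information. Local computation is exact and is not charged.

The algorithm arranges the $N$ scalar coordinates in a rooted tree. We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$, and $T_v$ for the subtree rooted at $v$. The extra index $0$ is regarded as the parent of the root. A *root path* is a set $\{u:0\prec u\preceq v\}$.

**Lemma III.4.** There is a rooted tree on the coordinates whose longest root path has
$$h\le \bar m\,d\,(\mathrm{tw}+1)(1+\log_2M)$$
elements, and there are connected sets of nodes $W_v$, such that:

1. $W_v$ contains $\mathcal N_j$ for every node $j$ that owns a coordinate of $T_v$;
2. for every node $i$, the coordinates $v$ with $i\in W_v$ lie on one root path.

The proof is given in Section V-A. Together, the two properties imply that the arguments of each $f_i$ lie on one root path.

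### B. Qualitative description of the algorithm

The network maintains a Gaussian random vector
$$X=a_0+A\xi,\qquad A=[a_1,\dots,a_N],$$
where the column $a_v$ is supported on $T_v$ and $A_{vv}>0$. Thus $A$ is triangular and invertible. No samples are drawn, since only expectations are used. The column $a_v$ is a search direction. It records how the coordinates below $v$ should follow a change in coordinate $v$.

For a fixed small $s>0$, a *move at $v$* is one of the updates
$$a_u\leftarrow a_u\pm s\,a_v,\qquad u\preceq v. \tag{1}$$
The move shifts the mean if $u=0$, rescales a direction if $u=v$, and corrects the direction of an ancestor otherwise. It changes only the rows in $T_v$, and each row can be updated on its own. Node $i$ can therefore keep exact copies of the rows belonging to $x_{\mathcal N_i}$, provided that it is told which moves occur.

A move is accepted if it sufficiently lowers the expected cost minus a weighted entropy. The required decrease is proportional to a weight $w_v$, which grows after every move at $v$. This limits the number of moves at each coordinate. When no move is accepted anywhere, the mean is close to optimal.

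### C. Distributed algorithm for the unconstrained problem

We first treat an unconstrained cost $F=\sum_iF_i(x_{\mathcal N_i})$ with minimum $F^\star$. Node $i$ knows $F_i$, which has a Lipschitz gradient. The sum $F$ is $\sigma$-strongly convex with a $4L$-Lipschitz gradient. The factor $4$ leaves room for the constraints in Section III-D.

We are given a number $\Gamma>0$ and a point $c$ with $F(c)-F^\star\le\Gamma$, where node $i$ knows $c_{\mathcal N_i}$. The parameters are
$$Q=\frac4\gamma,\quad \ell=\ln(4NQ),\quad K=8\sqrt\ell,\quad \eta=\frac1{4hK},\quad s=\frac{\eta}{8K^2},\quad \kappa=\frac{\eta s}8,$$
$$J=\Big\lceil\frac{32h\ell}{\kappa}\Big\rceil,\quad \omega=\Gamma e^{-4\ell},\quad U=4Q\Gamma,\quad \alpha=\sqrt{\frac{\omega}{4L}},\quad \bar\alpha=3\sqrt{\frac\Gamma\sigma}.$$
Since $h\le N$, $N\ge2$ and $Q\ge4$, substitution gives $\ell>3$ and
$$16hN\ell\,\omega\le\Gamma,\qquad \ln(2\bar\alpha/\alpha)\le3\ell,\qquad 3Ue^{-K^2/8}\le\eta\omega/N. \tag{2}$$

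The potential is
$$\Phi=\mathbb EF(X)-F^\star+\sum_{v=1}^Nw_v\ln\frac{\bar\alpha}{A_{vv}} .$$
With the weights fixed, the move (1) changes $\Phi$ by the change in $\sum_{i\in W_v}\mathbb EF_i(X_{\mathcal N_i})$, minus $w_v\ln(1\pm s)$ if $u=v$.

---

**Algorithm 1** Distributed halving of the optimality gap

Initialize $a_0=c$, $a_v=\alpha e_v$ and $w_v=\omega|T_v|$. Call Settle(root) and output $a_0$.

Settle($v$) is run by the owner of $v$ and repeats the following steps:

1. Call Settle($t$) for the children $t$ of $v$, one after another.
2. Estimate the change of $\Phi$ for every move at $v$, using the modular quantizer on $W_v$ with $\delta=\kappa\omega/N$.
3. If all estimates exceed $-2\kappa w_v$, return.
4. Apply a move with the smallest estimate and announce it in $W_v$.
5. Round $w_v/J$ down to a multiple of $\omega/J$. Add the result to $w_u$ for all $u$ with $0\prec u\preceq v$.

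---

The weights always satisfy $w_v\ge\omega$, and $w_v$ is at least the total weight of the children of $v$. Hence
$$\sum_{t\in T_v}w_t\le h\,w_v. \tag{3}$$

We call $v$ *settled* if no move at $v$ lowers $\Phi$ by $3\kappa w_v$ or more. We also define
$$g(\xi)=F(a_0+A\xi),\qquad H_{vu}=\mathbb E[\xi_u\,\partial_vg(\xi)]\quad(v\ge1,\ u\ge0).$$

The analysis has four steps. Lemma III.5 turns the tests into approximate stationarity conditions. Lemma III.6 constructs a probability density that can cancel the remaining gradient exactly. Lemma III.7 uses this density to bound the optimality gap. Lemma III.8 bounds the weights and the number of moves. Their proofs are given in Sections V-B to V-E.

**Lemma III.5.** Suppose that $\mathbb EF(X)-F^\star\le2\Gamma$. Then every move changes $\mathbb EF(X)$ by at most $U$ in absolute value. If $v$ is settled, then
$$|H_{vu}-w_v\mathbf 1_{u=v}|\le\eta w_v\qquad\text{for all }u\preceq v. \tag{4}$$

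Let $\mathcal S$ be the linear span of the measurable functions of $\xi$ that have polynomial growth and depend only on the coordinates of one root path. Put $\zeta_u=\xi_u\mathbf 1_{|\xi_u|\le K}$.

**Lemma III.6.** For every $\theta\in\mathbb R^N$ with $\|\theta\|_\infty\le2\eta$, there is a bounded positive function $\pi^\theta(\xi)$ such that
$$\mathbb E[\pi^\theta\psi]=\mathbb E\psi+\sum_{u=1}^N\theta_u\,\mathbb E[\zeta_u\psi]\qquad\text{for all }\psi\in\mathcal S. \tag{5}$$

The function $1+\sum_u\theta_u\zeta_u$ also satisfies (5), but it can be very negative when $N$ is large. Positivity of $\pi^\theta$ allows us to average tangent planes of the *global* cost. This step replaces convexity of the local costs.

**Lemma III.7.** If $\mathbb EF(X)-F^\star\le2\Gamma$ and all coordinates are settled, then
$$F(a_0)-F^\star\le4h\,w_{\rm root}.$$

**Lemma III.8.** Throughout Algorithm 1, $\mathbb EF(X)-F^\star\le2\Gamma$ and $w_{\rm root}\le\Gamma/(8h)$. At most $16J\ell$ moves are applied at each coordinate. The algorithm terminates with all coordinates settled.

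**Theorem III.9.** Algorithm 1 returns a point with $F(a_0)-F^\star\le\Gamma/2$. Its load is $O(h^6\ell^5)$.

*Proof.* The first claim follows from Lemmas III.7 and III.8.

For the second claim, let $q_v$ be the number of moves applied at $v$. Since $1/\kappa=O(h^2\ell^2)$, Lemma III.8 gives $q_v=O(h^3\ell^4)$. Each pass through the loop at $v$ ends in a move or a return, and each pass at the parent calls Settle($v$) once. The number of passes at $v$ is therefore
$$1+\sum_{0\prec u\preceq v}q_u=O(h^4\ell^4).$$

A pass is implemented by at most three traversals of a fixed spanning tree of $W_v$. The first calls the children as their owners are reached, and sums the weight increments that they report. The owner of $v$ thus knows $w_v$ whenever it needs it. The second carries at most $2(h+1)$ modular sums. The third announces the move.

Weights are multiples of $\omega/J$ not exceeding $\Gamma$, and $U/\delta=4QNe^{4\ell}/\kappa$. Hence every weight, residue and label takes $O(\ell)$ bits, and a pass costs $O(h\ell)$ bits per link. By Lemma III.4, a link belongs to at most $h$ of the spanning trees. Multiplying these bounds gives the claim. ∎

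### D. Distributed algorithm with local constraints

The constraints are handled by the method of multipliers. Node $i$ keeps a scaled multiplier $y_i$, which it never transmits.

---

**Algorithm 2** Distributed algorithm for Problem III.1

Initialize $c^0=y^0=0$. For $k=0,1,2,\dots$, with $r_k=2^{-k}R$:

1. Node $i$ sets $F_i=f_i+\frac{3L}2\operatorname{dist}^2(x_i+y_i^k,\mathbb C_i)$.
2. Starting from $c^k$ and $\Gamma=32Lr_k^2/\gamma$, run Algorithm 1 a total of $\lceil10+2\log_2(1/\gamma)\rceil$ times. After each run, halve $\Gamma$ and restart from the output. Call the last output $c^{k+1}$.
3. Node $i$ sets $y_i^{k+1}=c_i^{k+1}+y_i^k-\mathrm{Proj}_{\mathbb C_i}(c_i^{k+1}+y_i^k)$.
4. Node $i$ outputs $x_i^{k+1}=\mathrm{Proj}_{\mathbb C_i}(c_i^{k+1})$.

---

The total penalty in Step 1 is convex with a $3L$-Lipschitz gradient, so $F$ meets the requirements of Section III-C. Put $y^\star=-\nabla f(x^\star)/(3L)$. The next lemma is the usual contraction of the method of multipliers. It is proved in Section V-F.

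**Lemma III.10.** Let $\tilde x$ minimize $f(x)+\frac{3L}2\operatorname{dist}^2(x+y,\mathbb C)$, and let $\tilde y=\tilde x+y-\mathrm{Proj}_{\mathbb C}(\tilde x+y)$. Then
$$\|\tilde y-y^\star\|\le\tfrac14\|y-y^\star\|,\qquad\|\tilde x-x^\star\|\le\gamma^{-1/2}\|y-y^\star\|.$$

The main result follows.

**Theorem III.11.** Under Assumptions III.2 and III.3, the iterates of Algorithm 2 are feasible and satisfy
$$\|x^k-x^\star\|\le3\gamma^{-1/2}R\,2^{-k}\qquad(k\ge1).$$
Each iteration has load $O(h^6\ell^6)$, where
$$h\le\bar m\,d\,(\mathrm{tw}+1)(1+\log_2M),\qquad \ell\le\ln(16\bar mM/\gamma).$$

*Proof.* We show by induction that
$$\|y^k-y^\star\|\le r_k,\qquad\|c^k-x^\star\|\le3\gamma^{-1/2}r_k .$$
For $k=0$, this follows from $\|x^\star\|\le R$ and $\|\nabla f(x^\star)\|\le2LR$.

Assume the bounds for $k$, and apply Lemma III.10 with $y=y^k$. Then $\|c^k-\tilde x\|\le4\gamma^{-1/2}r_k$, so $F(c^k)-F^\star\le32Lr_k^2/\gamma$. By Theorem III.9, Step 2 reduces this gap to at most $\sigma r_k^2/32$. Strong convexity gives $\|c^{k+1}-\tilde x\|\le r_k/4$.

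The map $I-\mathrm{Proj}_{\mathbb C}$ is nonexpansive, so $\|y^{k+1}-y^\star\|\le r_k/4+r_k/4=r_{k+1}$. Moreover,
$$\|c^{k+1}-x^\star\|\le r_k/4+\gamma^{-1/2}r_k\le3\gamma^{-1/2}r_{k+1}.$$
This completes the induction. Projection onto $\mathbb C$ does not increase the distance to $x^\star$, which gives the error bound. Each iteration runs Algorithm 1 $O(\ell)$ times, which gives the load. ∎

Because $\gamma$ enters the load only through a logarithm, smoothness and strong convexity can be introduced artificially.

**Corollary III.12.** Let each $f_i$ be Lipschitz, let $f$ be convex and $1$-Lipschitz on $\mathbb R^N$, and let $\mathbb C$ lie in the unit ball. For $0<\varepsilon<1$, a feasible point with cost within $\varepsilon$ of the optimum can be found with load $O(h^6\log^7(N/\varepsilon))$.

*Proof.* Put $\nu=\varepsilon/(4\sqrt N)$ and replace $f_i$ by $\mathbb Ef_i((x+\nu\xi)_{\mathcal N_i})+\frac\varepsilon4\|x_i\|^2$. On $\mathbb C$, this raises the sum by an amount between $0$ and $\varepsilon/2$. The new problem satisfies our assumptions with $\sigma=\varepsilon/2$, $L=1/\nu+\varepsilon/2$ and $R=1$. After $O(\log(N/\varepsilon))$ iterations, the iterate is within $\varepsilon/2$ of its solution, and is therefore $\varepsilon$-optimal for $f$. ∎

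**Remark III.13.** These results concern communication. The nodes compute Gaussian averages of their own costs, including values outside the constraint sets. The constants are large and the exponents have not been optimized. The algorithm is sequential, so on links of unit rate an iteration spends time $O(dMh^6\ell^6)$ on transmission. For networks of large treewidth, such as square grids, we obtain no improvement.

## IV. Examples

### A. A convex sum without convex local costs

Consider the chain $1-2-3-4$ with scalar variables, and write $z=(x_2,x_3)$. Let $\mathbb D$ be the unit disc. Let $\chi$ be smooth, equal to $1$ for $\|z\|\le2$ and equal to $0$ for $\|z\|\ge3$. Put $f_1=f_4=0$ and
$$f_2=\lambda x_1^2+\tfrac38\|z\|^2+\tfrac12\chi(z)(x_2^2-x_3^2)\cos x_1+\lambda\operatorname{dist}^2(z,\mathbb D),$$
$$f_3=\lambda x_4^2+\tfrac38\|z\|^2+\chi(z)\,x_2x_3\cos x_4 .$$

**Proposition IV.1.** For large $\lambda$, these costs satisfy Assumption III.2. Their sum cannot be written as $\sum_i\tilde f_i(x_{\mathcal N_i})$ with convex $\tilde f_i$.

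*Proof.* The terms containing $\chi$ have bounded Hessians that do not depend on $\lambda$, and all gradients are Lipschitz. For $\|z\|\le2$, the $z$-block of $\nabla^2f$ is at least
$$\tfrac32I+\begin{pmatrix}\cos x_1&\cos x_4\\ \cos x_4&-\cos x_1\end{pmatrix}\succeq(\tfrac32-\sqrt2)I .$$
For $\|z\|\ge2$, the distance term contributes at least $\lambda I$ to this block. The $(x_1,x_4)$-block is $2\lambda I$ plus a bounded matrix, and the off-diagonal blocks are bounded. Hence $f$ is strongly convex for large $\lambda$.

Suppose that convex $\tilde f_i$ exist. The function
$$r=\tilde f_1+\tilde f_2-f_2=f_3-\tilde f_3-\tilde f_4$$
depends only on $z$, and both $f_2+r$ and $f_3-r$ are convex. By Alexandrov's theorem, a convex function is twice differentiable almost everywhere. Thus $r$ has a Hessian $S$ at some interior point of $\mathbb D$. Taking $x_1,x_4\in\{0,\pi\}$ gives
$$\tfrac34I+S\succeq\pm\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \tfrac34I-S\succeq\pm\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
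Testing on the eigenvectors of the right-hand sides shows that each left-hand side has trace at least $2$. The two traces sum to $3$, which is a contradiction. ∎

### B. Comparison on a chain

The following is the standard locality argument, as in [19]. On a chain with scalar variables, let $q=(1-\sqrt\gamma)/(1+\sqrt\gamma)$ and
$$f(x)=\tfrac12(x_1-b)^2+\tfrac12\sum_{i=1}^{M-1}(x_{i+1}-qx_i)^2,$$
where only node $1$ knows $b\in\{-1,1\}$. The solution is $x_j^\star=bq^{j-1}$. Our assumptions hold with $\sigma=(1-q)^2$, $L=(1+q)^2$ and $R=\|x^\star\|$.

After $k$ rounds of exchanges between neighbours, the nodes $j\ge k+2$ have no information about $b$. If $M\ge2k+2$, the error for one of the two signs is therefore at least $q^{k+1}R/\sqrt2$.

Take $\gamma\le1/4$ and $M=\lceil\gamma^{-1/2}\rceil$. Reaching error $R/10$ then requires $\Omega(M)$ rounds. Every algorithm that uses all links in every round, including those of [1], has load $\Omega(M)$ on this instance. Theorem III.11 gives load $O(\log^{13}M)$ for every instance with these parameters.

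The logarithmic dependence on the accuracy cannot be improved. Suppose that $f_1$ contains the term $\frac12(x_2-b)^2$ with $b\in[-R,R]$, and that every other variable has cost $\frac12x_j^2$. For error $\varepsilon R$, the messages on the first link must determine $b$ to within $\varepsilon R$. This takes $\Omega(\log(1/\varepsilon))$ bits.

## V. Appendix

### A. Proof of Lemma III.4

Let $G^2$ join two nodes $j,j'$ whenever $\mathcal N_j\cap\mathcal N_{j'}\neq\emptyset$. Each $\mathcal N_i$ is a clique of $G^2$.

In an optimal tree decomposition of $G$, replace every bag $B$ by $\bigcup_{j\in B}\mathcal N_j$. The new bags containing $i$ form the union of the old subtrees of the nodes in $\mathcal N_i$. Each of these meets the old subtree of $i$, so the union is connected. Every $\mathcal N_i$ lies in a new bag. We obtain a decomposition of $G^2$ with bags of size at most $d(\mathrm{tw}+1)$.

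We construct the tree recursively, starting from the set of all nodes. Given a set $V$ that is connected in $G^2$, choose a separator of $G^2[V]$ with at most $d(\mathrm{tw}+1)$ nodes. Arrange the coordinates of the separator in a path, and attach the trees of the remaining components below its last vertex. For the coordinates $v$ on this path, put $W_v=\bigcup_{j\in V}\mathcal N_j$. This set is connected in $G$, and property 1 holds.

Component sizes at least halve at each step, which gives the bound on $h$. Any two sets $V$ in the recursion are either nested, or disjoint and nonadjacent in $G^2$. The sets that meet the clique $\mathcal N_i$ are therefore nested. This is property 2. ∎

### B. Proof of Lemma III.5

Let $\tilde x$ minimize $F$. Strong convexity gives
$$\|a_0-\tilde x\|^2+\sum_{v\ge1}\|a_v\|^2=\mathbb E\|X-\tilde x\|^2\le4\Gamma/\sigma. \tag{6}$$
Since $\partial_vg=\langle a_v,\nabla F(X)\rangle$ and $\nabla F$ is $4L$-Lipschitz, it follows that
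$$\big(\mathbb E(\partial_vg)^2\big)^{1/2}\le U,\qquad 0\le\partial_{vv}g\le U\ \text{ almost everywhere}. \tag{7}$$

Fix $u\preceq v$ and put $\varphi(t)=\mathbb Eg(\xi+t\xi_ue_v)$. The move (1) changes $\mathbb EF(X)$ by $\varphi(\pm s)-\varphi(0)$. The derivative $\varphi'$ is Lipschitz, $\varphi'(0)=H_{vu}$, and for almost every $t\in[-s,s]$,
$$\varphi''(t)=\mathbb E\big[\xi_u^2\,\partial_{vv}g(\xi+t\xi_ue_v)\big].$$
By (7), the change is at most $sU+s^2U/2\le U$ in absolute value.

We now bound $\varphi''$ more precisely. The event $\max(|\xi_u|,|\xi_v|)>K$ has probability at most $2e^{-K^2/2}$. By Cauchy–Schwarz and (2), it contributes at most $U\sqrt6\,e^{-K^2/4}\le w_v$.

On the complementary event, bound $\xi_u^2$ by $K^2$ and substitute $\xi_v'=\xi_v+t\xi_u$. The ratio of the Gaussian densities is at most $\exp(sK^2+s^2K^2/2)$, and the Jacobian is at most $1/(1-s)$. Their product is at most $2$. Since $\partial_{vv}g\ge0$ and $\mathbb E\partial_{vv}g=H_{vv}$, we obtain
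$$\varphi''(t)\le2K^2H_{vv}+w_v .$$

Suppose that $v$ is settled. Apply Taylor's formula for both signs, together with $-\ln(1\pm s)\le\mp s+s^2$. This gives
$$|H_{vu}-w_v\mathbf 1_{u=v}|\le sK^2H_{vv}+\tfrac32sw_v+\frac{3\kappa}{s}w_v\le\frac\eta8H_{vv}+\frac\eta2w_v .$$
The case $u=v$ implies $H_{vv}\le2w_v$. Substituting this bound proves (4). ∎

### C. Proof of Lemma III.6

Let $p(v)$ be the parent of $v$. Define
$$\pi_0=1,\qquad\pi_v=1+\sum_{0\prec u\preceq v}\theta_u\zeta_u,\qquad\pi^\theta=\prod_{v=1}^N\frac{\pi_v}{\pi_{p(v)}} .$$
We have $|\pi_v-1|\le2\eta hK=1/2$, so $\pi^\theta$ is bounded and positive.

The factor belonging to a coordinate $t$ equals $1+\theta_t\zeta_t/\pi_{p(t)}$. It depends only on the root path of $t$, and its expectation over $\xi_t$ is one.

Let $\psi$ depend only on the root path of $v$. In $\mathbb E[\pi^\theta\psi]$, integrate out the coordinates off this path, taking descendants before ancestors. When $\xi_t$ is reached, it occurs only in its own factor, which integrates to one. The factors on the path telescope, so
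$$\mathbb E[\pi^\theta\psi]=\mathbb E[\pi_v\psi].$$
For $u$ off the path, $\mathbb E[\zeta_u\psi]=0$ by independence. Hence (5) holds for $\psi$, and by linearity on all of $\mathcal S$. ∎

### D. Proof of Lemma III.7

Each coordinate $X_j$ depends only on the $\xi_u$ with $u\preceq j$. Each term $F_i(X_{\mathcal N_i})$ therefore depends on $\xi$ through one root path. Consequently $g$, $\partial_vg$ and $\langle\nabla g,\xi\rangle$ belong to $\mathcal S$. Also, $H_{vu}=0$ when $u$ and $v$ are incomparable, because no term depends on both $\xi_u$ and $\xi_v$.

By Stein's identity,
$$H:=(H_{vu})_{v,u\ge1}=A^T\,\mathbb E[\nabla^2F(X)]\,A, \tag{8}$$
so $H$ is symmetric. Suppose that all of $T_v$ is settled. Apply (4) at $v$ for the entries $H_{vu}$ with $u\preceq v$, and at $t$ for the entries $H_{vt}=H_{tv}$ with $t\in T_v\setminus\{v\}$. Together with (3), this gives
$$\sum_{u\ge1}|H_{vu}-w_v\mathbf 1_{u=v}|\le2h\eta\,w_v . \tag{9}$$

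Put $\tilde H_{vu}=\mathbb E[\zeta_u\partial_vg]$. Cauchy–Schwarz gives $(\mathbb E(\xi_u-\zeta_u)^2)^{1/2}\le3^{1/4}e^{-K^2/8}$. By (7) and (2), it follows that $|\tilde H_{vu}-H_{vu}|\le\eta\omega/N$. Thus
$$\sum_{u\ge1}|\tilde H_{vu}-w_v\mathbf 1_{u=v}|\le(2h+1)\eta\,w_v\le w_v/2 .$$

Consider the linear system
$$\sum_{u\ge1}\tilde H_{vu}\theta_u=-H_{v0},\qquad v=1,\dots,N.$$
After row $v$ is divided by $w_v$, its matrix is within $1/2$ of the identity in the $\ell_\infty$ operator norm. By (4), its right-hand side then has entries of size at most $\eta$. It therefore has a solution with $\|\theta\|_\infty\le2\eta$. Lemma III.6 gives
$$\mathbb E\pi^\theta=1,\qquad\mathbb E[\pi^\theta\nabla g]=0. \tag{10}$$

Define
$$\beta(\xi)=g(0)-g(\xi)+\langle\nabla g(\xi),\xi\rangle .$$
Then $\beta\in\mathcal S$, and $\beta\ge0$ because $g$ is convex. Since $A$ is invertible, $g$ attains the value $F^\star$ at some $\xi^\star$. The tangent inequality at $\xi$ can be written as
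$$g(0)-F^\star\le\beta(\xi)-\langle\nabla g(\xi),\xi^\star\rangle .$$
Multiply by $\pi^\theta>0$ and take expectations. By (10), $g(0)-F^\star\le\mathbb E[\pi^\theta\beta]$.

To bound the right-hand side, apply (5) to both $\theta$ and $-\theta$:
$$\mathbb E[\pi^\theta\beta]\le\mathbb E[\pi^\theta\beta]+\mathbb E[\pi^{-\theta}\beta]=2\,\mathbb E\beta .$$
Jensen's inequality gives $g(0)\le\mathbb Eg$, so by (4) and (3),
$$\mathbb E\beta\le\sum_vH_{vv}\le2\sum_vw_v\le2h\,w_{\rm root}.$$
Since $g(0)=F(a_0)$, the lemma follows. ∎

### E. Proof of Lemma III.8

We prove by induction over the applied moves that
$$\Phi\le2\Gamma,\qquad\alpha/2\le A_{vv}\le\bar\alpha\quad\text{for all }v. \tag{11}$$
Under (11), each logarithm in $\Phi$ lies in $[0,3\ell]$ by (2). In particular, $0\le\mathbb EF(X)-F^\star\le\Phi\le2\Gamma$.

*Base case.* Smoothness gives $\mathbb EF(X)\le F(c)+2LN\alpha^2=F(c)+N\omega/2$. By (3) and (2),
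$$\Phi\le\Gamma+N\omega/2+3\ell hN\omega\le2\Gamma .$$
The bounds on $A_{vv}=\alpha$ are immediate.

*Accuracy of the tests.* While (11) holds, Lemma III.5 shows that the sums in Step 2 lie within the range of the modular quantizer. The estimates therefore have error at most $\kappa\omega\le\kappa w_v$. An applied move lowers $\Phi$ by at least $\kappa w_v$, and a return in Step 3 implies that $v$ is settled.

Whether $t$ is settled depends only on $w_t$ and on the rows of coordinates comparable with $t$. Steps 4 and 5 at a coordinate incomparable with $t$ change neither. By induction on the recursion, all of $T_v\setminus\{v\}$ is therefore settled whenever Step 2 runs at $v$, and all of $T_v$ is settled when Settle($v$) returns.

*Induction step for the diagonal.* Only the moves (1) with $u=v$ change a diagonal entry. Before such a move, (6) gives $A_{vv}\le2\sqrt{\Gamma/\sigma}$. Hence $A_{vv}\le\bar\alpha$ afterwards.

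Suppose that the shrinking move $a_v\leftarrow(1-s)a_v$ is applied. With $\varphi$ as in Section V-B, the convex function $\varphi(t)-w_v\ln(1+t)$ is then smaller at $-s$ than at $0$. Its derivative at $0$ is positive, so $H_{vv}>w_v$ before the move.

Consider the principal submatrix of $H$ indexed by $T_v$. By (9), its rows $t\ne v$ are diagonally dominant. By (4) and (3), the diagonal entry of row $v$ exceeds the sum of the absolute values of its other entries by at least $w_v-h\eta w_v\ge w_v/2$.

The vector $z=A_{vv}A^{-1}e_v$ is supported on $T_v$ and has $z_v=1$. Symmetry and diagonal dominance give $z^THz\ge w_v/2$, while (8) gives $z^THz\le4LA_{vv}^2$. Hence $A_{vv}\ge\alpha/\sqrt2$ before the move, and $A_{vv}\ge\alpha/2$ after it.

*Induction step for the potential.* Step 5 raises at most $h$ weights, each by at most $w_v/J$. It increases $\Phi$ by at most $3h\ell w_v/J\le\kappa w_v/2$. Steps 4 and 5 together therefore lower $\Phi$ by at least $\kappa w_v/2$, where $w_v$ is the weight before the move. This proves (11).

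*Counting the moves.* The potential starts at no more than $2\Gamma$ and stays nonnegative. The weights $w_v$ at all applied moves therefore sum to at most $4\Gamma/\kappa$. By (2) and the choice of $J$,
$$w_{\rm root}\le N\omega+\frac{4\Gamma}{\kappa J}\le\frac{\Gamma}{16h}+\frac{\Gamma}{8h\ell}\le\frac\Gamma{8h}.$$

Since $w_v\ge\omega$, the rounded increment in Step 5 is at least $w_v/(2J)$. After $q_v$ moves at $v$, we have
$$\omega\Big(1+\frac1{2J}\Big)^{q_v}\le w_v\le\Gamma=\omega e^{4\ell}.$$
Thus $q_v\le16J\ell$. Only finitely many moves occur, so Settle(root) returns, and all coordinates are then settled. ∎

### F. Proof of Lemma III.10

Put $\tilde p=\mathrm{Proj}_{\mathbb C}(\tilde x+y)=\tilde x+y-\tilde y$. Optimality of $\tilde x$ gives $\nabla f(\tilde x)=-3L\tilde y$.

The vectors $\tilde y$ and $y^\star$ lie in the normal cones of $\mathbb C$ at $\tilde p$ and $x^\star$, respectively. Hence $\langle\tilde y-y^\star,\tilde p-x^\star\rangle\ge0$. With $\rho=\|y-y^\star\|$ and $\tilde\rho=\|\tilde y-y^\star\|$, this becomes
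$$\frac1{3L}\langle\nabla f(\tilde x)-\nabla f(x^\star),\tilde x-x^\star\rangle\le\langle\tilde y-y^\star,y-\tilde y\rangle\le\tilde\rho\rho-\tilde\rho^2 .$$

By cocoercivity of $\nabla f$, the left-hand side is at least $3\tilde\rho^2$. This gives $\tilde\rho\le\rho/4$. By strong convexity, it is also at least $\frac\gamma3\|\tilde x-x^\star\|^2$. The right-hand side is at most $\rho^2/4$, which gives the second bound. ∎
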